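# Multiscale Federated Learning under Continual Data Drift: The Minimax Rate Depends on the Model Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that continually replace their training data give federated learning (FL) a moving objective. Pervej, Choi and Molisch bounded the average squared gradient norm in this setting, allowing for uncertain participation, quantization and heterogeneous data. If the global loss has total variation $V$ over $T$ rounds, their bound has order $\sqrt{V/T}$ at best, as does the bound for online stochastic gradient descent (SGD). For a model with $N$ parameters, we reduce the part due to heterogeneity to
$$\min\big\{\sqrt{V/T},\ (\sqrt N\,V/T)^{2/3}\big\}.$$
With smooth sample losses, the part due to gradient noise improves in the same way. Our algorithm uses stateless clients that upload one quantized vector per round. We then prove a lower bound that matches this dependence on $V$, $T$ and $N$ up to the cube root of a logarithm. Thus variance reduction lowers the cost of drift in fixed dimension and cannot lower it in high dimension.

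## I. Introduction

Federated learning [2] trains a model $w\in\mathbb R^N$ on data held by $U$ clients, who exchange updates with a central server (CS). A wireless client with little storage must discard old samples as new ones arrive. Its loss $f_u^t$ therefore depends on the round $t$, and so does the global loss
$$f^t(w)=\sum\nolimits_u\alpha_u^tf_u^t(w),\qquad \alpha_u^t\ge0,\quad\sum\nolimits_u\alpha_u^t=1 .$$
Pervej, Choi and Molisch [1] studied this problem with unreliable links and quantized uploads. Their main theorem bounds
$$\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^t(w^t)\|^2 .$$
We ask how small $\mathcal R_T$ can be made for a given amount of drift.

### A. State-of-the-Art FL Algorithms

For static data, [3], [4] remove the bias caused by unknown participation probabilities, and [5] combines control variates with compression. Recursive variance reduction [6] improves the rate from $T^{-1/2}$ to $T^{-2/3}$ when sample losses are smooth, and it has been carried over to FL [7], [8]. Both exponents are optimal in their oracle models [9]. These analyses assume that the objective does not change.

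### B. State-of-the-Art Learning under Drift

Besbes, Gur and Zeevi [10] introduced a budget $V$ on the variation of function values. They proved that the minimax regret for strongly convex losses with noisy gradients has order $\sqrt{VT}$. For nonconvex losses, Guan, Zhou and Liang [11] proved that online SGD is optimal when one stochastic gradient is available per step. Their lower bound does not cover a client that evaluates its loss at two points.

Other work restricts the drift differently. Hallak [12] bounds the variation of gradients, and Dorn et al. [13] bound the speed of each client's gradient in convex FL. Baby and Wang [14] obtain average squared error $\tilde O(T^{-2/3})$ for forecasting a scalar sequence of bounded variation. A budget on function values does not control such variation, since a change of size $\varepsilon$ in a smooth loss can move its gradient by order $\sqrt\varepsilon$.

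### C. Research Gaps and Our Contributions

To our knowledge, it was open whether variance reduction can beat $\sqrt{V/T}$ under a budget on function values. Our contributions are as follows.

- We design multiscale FL (MSFL). Under the four regularity assumptions of [1], it improves the heterogeneity term from the exponent $1/2$ to $2/3$ in every fixed dimension. With smooth sample losses it also improves the noise term. The leading terms have no logarithmic factors (Theorem 1).
- We prove a nearly matching lower bound in every dimension, including the dependence on participation and quantization (Theorem 2).
- We show that the trajectory-wise drift used in [1] cannot support this improvement (Remark 2).

MSFL builds on Gaussian smoothing [15], multilevel telescoping [16], Lepski's window selection [17] and the median of means [18]. The need for adaptive windows under a variation budget was identified in [14]. The lower bound uses Assouad's method, together with the soft projection and hidden random directions of [19].

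Section II gives the model, Section III the algorithm and Section IV the results. Section V concludes. The proofs are in the supplementary materials.

## II. FL with Time-Varying Datasets: Preliminaries

### A. System Model

The CS deploys $w^t$ before it receives the messages of round $t$. Client $u$ participates, written $1_u^t=1$, with a possibly unknown probability $v_u^t$. It can then process $\kappa_u^t\ge1$ mini-batches, and mini-batch $\zeta$ has gradient $g_u^t(w;\zeta)$. The client sends a vector $d_u^t$ through a quantizer $Q$. Using scores $\delta_u^t\ge0$, the CS forms
$$y^t=\sum\nolimits_u\alpha_u^t\delta_u^t\,1_u^t\,Q(d_u^t).\tag{1}$$
The scores do not change the objective $f^t$. The losses and the numbers $\alpha_u^t,\delta_u^t,v_u^t,\kappa_u^t$ are fixed before training. All participation indicators, mini-batches and quantizer draws are independent.

### B. Drift Budget

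We assume
$$f^0(w^0)-\inf f^0\le\Delta,\qquad\sum_{t=1}^{T-1}\|f^t-f^{t-1}\|_\infty\le V,\tag{2}$$
and put $D=\Delta+V$. Only the global loss has a drift budget.

For example, suppose the weights are constant, the sample losses lie in $[0,1]$, and each client replaces at most a fraction $\rho$ of its buffer per round. Then $V=\rho T$ is valid.

The theorem of [1] is stated through $\Phi^t=\mathbb E[f^{t+1}(w^{t+1})-f^t(w^{t+1})]$, which depends on the algorithm. The budget $V$ bounds $\sum_t\Phi^t$ for all algorithms at once.

## III. Proposed Multiscale FL Algorithm

MSFL splits the gradient into components at different spatial scales. Coarse components react little to drift, so they can be averaged over long windows. Fine components need short windows. They are differences of gradients at nearby points, however, so most of the heterogeneity cancels in them.

The parameters are radii $r_0<\dots<r_L$ with integer ratios $r_{\ell+1}/r_\ell$, integers $m_\ell$, powers of two $n_\ell$, scales $A_\ell$ and a step size $\eta$. Their values are given in Section IV-B. For $z\sim\mathcal N(0,I/N)$, let
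$$G_\ell^t(a)=\mathbb E\,\nabla f^t(a+r_\ell z).$$

**Anchors.** Rounds are grouped into frames $j=1,2,\dots$. The model in frame $j$ is $x_j$, with $x_1=w^0$. Let $s_j=\sum_{i<j}\|x_{i+1}-x_i\|$. Let $\gamma$ parametrize the polygon $x_1,x_2,\dots$ by arc length, with $\gamma(s)=x_1$ for $s\le0$. Define
$$a_\ell(s)=\gamma\big(r_\ell\lfloor s/r_\ell\rfloor-r_\ell\big),\qquad i_{j,\ell}=\lfloor s_j/r_\ell\rfloor .$$

**Tasks.** Task $(\ell,i)$ uses the points $a=a_\ell(ir_\ell)$ and, if $\ell<L$, $a'=a_{\ell+1}(ir_\ell)$. In a round assigned to this task, a participating client draws its own independent copies $z_\tau$ of $z$ and computes
$$d_u^t=\frac1{\kappa_u^t}\sum_{\tau=1}^{\kappa_u^t}\big[g_u^t(a+r_\ell z_\tau;\zeta_\tau)-g_u^t(a'+r_{\ell+1}z_\tau;\zeta_\tau)\big].\tag{3}$$
The value of the task is $H^t=G_\ell^t(a)-G_{\ell+1}^t(a')$. For $\ell=L$, the second term is omitted from both expressions.

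**Streams.** Each level has ten streams, five for even task indices and five for odd ones. In frame $j$, these streams serve tasks $i_{j,\ell}$ and $i_{j,\ell}+1$. Both tasks use $\gamma$ only at arguments at most $s_j$, so the CS knows their points. Each stream receives $m_\ell$ rounds per frame in a fixed order. A frame therefore has $F=10\sum_\ell m_\ell$ rounds.

The *median* of five vectors is the one whose third-nearest vector among the five, counting itself, is closest.

**Algorithm 1 (MSFL).** In each frame $j$:

1. Deploy $x_j$, serve all streams using (3), and store the aggregates (1).
2. For each level $\ell$, let $n$ be the largest power of two not exceeding $\min\{j,n_\ell\}$.
   - For $k=1,2,4,\dots,n$, average each of the five streams with the parity of $i_{j,\ell}$ over the last $k$ frames. Let $\mu_k$ be the median of these averages, and let $h_k=A_\ell n^{3/8}k^{-7/8}$.
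   - Start at $\mu_n$. Project successively onto the balls with center $\mu_k$ and radius $h_k$, for $k=n/2,n/4,\dots,1$. Call the result $\hat H_{j,\ell}$.
3. Set $\hat g_j=\sum_\ell\hat H_{j,\ell}$ and $x_{j+1}=x_j-\eta\hat g_j$.

When fewer than $F$ rounds remain, the CS keeps the last deployed model, or $w^0$ if $T<F$.

## IV. Theoretical Analysis of MSFL

We write $\lesssim$ for inequality up to an absolute constant.

### A. Assumptions

The following hold for all $u$, $t$, $w$ and $w'$. The first four are those of [1].

**Assumption 1 (Smoothness).** $\|\nabla f_u^t(w)-\nabla f_u^t(w')\|\le\beta\|w-w'\|$.

**Assumption 2 (Gradient noise).** $g_u^t(w;\zeta)$ has mean $\nabla f_u^t(w)$ and variance at most $\sigma^2$.

**Assumption 3 (Dissimilarity).** $\|\nabla f_u^t(w)-\nabla f^t(w)\|\le\varpi$.

**Assumption 4 (Quantizer).** $\mathbb EQ(d)=d$ and $\mathbb E\|Q(d)-d\|^2\le q\|d\|^2$.

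**Assumption 5 (Rough part of the noise).** For some $\sigma_0\in[0,2\sigma]$,
$$\mathbb E\|g_u^t(w;\zeta)-g_u^t(w';\zeta)\|^2\le\beta^2\|w-w'\|^2+\sigma_0^2 .$$

Assumption 5 adds no restriction, since Assumptions 1 and 2 imply it with $\sigma_0=2\sigma$. If the sample losses are $\beta$-smooth, it holds with $\sigma_0=0$.

Let $\omega,\omega',\chi$ satisfy, for all $t$,
$$\omega\ge\sum_u(\alpha_u^t\delta_u^t)^2v_u^t(1+q-v_u^t),\qquad\omega'\ge\sum_u(\alpha_u^t\delta_u^t)^2\frac{v_u^t(1+q)}{\kappa_u^t},\qquad\chi\ge\sum_u\alpha_u^t|1-\delta_u^tv_u^t| .$$
If the probabilities are known and positive, the scores $\delta_u^t=1/v_u^t$ allow $\chi=0$. Put
$$\lambda=\omega+\omega',\qquad\nu^2=\omega\varpi^2+\omega'\sigma^2,\qquad\nu_0^2=\omega'\sigma_0^2,$$
and assume $\nu>0$. The drift term in our bounds is
$$\Psi_N(\nu,\lambda)=\min\Bigg\{\sqrt{\frac{\beta V\nu^2}T},\ \bigg(\frac{\sqrt{N\lambda}\,\beta V\nu}T\bigg)^{2/3}\Bigg\}.$$

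### B. Convergence Analysis

Fix an accuracy $\epsilon>0$ and a sufficiently small absolute constant $c_0\le1/4$. Choose the radii as follows.

- Set $r_0=\epsilon/\beta$.
- Let $r_1$ be the smallest of $2r_0,4r_0,8r_0,\dots$ with $\lambda\beta^2r_1^2\ge\nu_0^2$, and set $r_{\ell+1}=2r_\ell$ for $\ell\ge1$.
- Let $L\ge1$ be the smallest index with $\lambda\beta^2r_L^2\ge\nu^2$.

Put $p_0=1$, $p_\ell=2^{-(L-\ell)/4}$ for $1\le\ell\le L$, and $m=\lceil L+\lambda/c_0\rceil$. Then set
$$m_\ell=\lceil mp_\ell\rceil,\qquad A_\ell^2=\frac{\lambda\beta^2r_{\ell+1}^2}{mp_\ell},\qquad\bar n_\ell=\frac{A_\ell^2}{p_\ell^2\epsilon^2},\qquad M_\ell=\frac{A_\ell^2}{p_\ell\epsilon\beta r_\ell}.$$
Finally, let $n_\ell$ be the smallest power of two that is at least $\max\{1,\bar n_\ell\}$, and let $\eta=c_0/[\beta(1+M_0+M_L)]$.

**Theorem 1.** *Suppose Assumptions 1–5 and (2) hold, and $\chi\le c_0$. For every $\epsilon>0$, MSFL satisfies*
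$$\mathcal R_T\lesssim\epsilon^2+\frac\beta T\bigg[D\frac{\nu_0^2}{\epsilon^2}+\Delta\frac{\sqrt\lambda\,\nu}\epsilon+V\min\Big\{\frac{\sqrt{N\lambda}\,\nu}\epsilon,\frac{\nu^2}{\epsilon^2}\Big\}\bigg]+\chi^2\Big(\varpi^2+\frac{\nu^2}\lambda\Big)+\Xi,\tag{4}$$
*where*
$$\Xi=\frac{\beta D(1+\lambda)\Lambda^3+\nu^2\Lambda}T,\qquad\Lambda=\log_2\Big(2+\frac{\nu}{\sqrt\lambda\,\epsilon}\Big).$$
*In particular, let $\epsilon^2$ be $\nu^2/T$ plus the first three terms on the right of (5). Then $\Lambda\lesssim\log(2+T/\lambda)$ and*
$$\mathcal R_T\lesssim\sqrt{\frac{\beta D\nu_0^2}T}+\bigg(\frac{\beta\Delta\sqrt\lambda\,\nu}T\bigg)^{2/3}+\Psi_N(\nu,\lambda)+\chi^2\Big(\varpi^2+\frac{\nu^2}\lambda\Big)+\Xi .\tag{5}$$

The first term in (5) comes from the rough part of the noise and vanishes for smooth sample losses. The second is the cost of the initial gap and does not depend on $N$. The third is the cost of drift. Its exponent is $2/3$ when
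$$N\le N_*:=\frac\nu\lambda\sqrt{\frac T{\beta V}} .$$
The fourth term comes from scores that do not match the participation probabilities. In the buffer example with $\sigma_0=\chi=0$, the long-run error is $O(\rho^{2/3})$ as $\rho\to0$, whereas the bound for SGD is $O(\rho^{1/2})$.

**Corollary 1 (The assumptions of [1] alone).** *Suppose Assumptions 1–4 and (2) hold, and $\chi\le1/2$. Then one of MSFL and mini-batch SGD, selected from the parameters, satisfies*
$$\mathcal R_T\lesssim\sqrt{\frac{\beta D\omega'\sigma^2}T}+\bigg(\frac{\beta\Delta\sqrt{\lambda\omega}\,\varpi}T\bigg)^{2/3}+\Psi_N(\sqrt\omega\,\varpi,\lambda)+\chi^2\varpi^2+\Xi .\tag{6}$$

**Remark 1 (Comparison with [1]).** Take unit scores, $\kappa_u^t=\kappa$, and constant weights and probabilities. With tuned step sizes, Theorem 1 of [1] has the leading terms
$$\sqrt{\beta D(\omega'\sigma^2+\kappa\omega\varpi^2)/T}+\varpi^2\sum\nolimits_u\alpha_u(1-v_u)^2 .$$
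It requires $16\sum_u\alpha_u(1-v_u)^2+33\kappa\omega\le4$. We may take $\chi^2=\sum_u\alpha_u(1-v_u)^2$, so this condition implies $\chi\le1/2$. Up to constants and the remainder $\Xi$, the bound (6) is never larger. It also improves the order of the heterogeneity term and places no restriction on $\kappa$ or $q$. For time-varying links, our constants are maxima over rounds where [1] has averages.

### C. Lower Bound

Let $\alpha_u^t=1/U$, $v_u^t=v>0$ and $\kappa_u^t=\kappa$, and put $S=Uv/(1+q)$.

We consider all randomized algorithms with stateless clients. The CS may broadcast and store anything. In each round, a participating client makes at most $P$ adaptive value and gradient queries to its $\kappa$ mini-batches, where $P\ge2\kappa$. It then sends an arbitrary vector through $Q$. This class contains MSFL and the algorithm of [1].

Let $\mathcal R^*$ be the infimum, over these algorithms, of the supremum of $\mathcal R_T$ over losses, gradient oracles and quantizers satisfying Assumptions 1–5 and (2). Put
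$$N'=\max\Big\{1,\frac N{2\ln(100NUPT)}\Big\}.$$

**Theorem 2.** *Let $T\ge2$, $\Delta\ge0$ and $\beta V\ge C(\varpi^2+\sigma^2)$, where $C$ is an absolute constant. Then:*

*(i) $\mathcal R^*\gtrsim\min\{\varpi^2,\Psi_{N'}(\varpi/\sqrt S,\,1/S)\}$, provided $S\le U/2$ and $U\ge8\ln(8T)$;*

*(ii) $\mathcal R^*\gtrsim\min\{\sigma^2,\Psi_{N'}(\sigma/\sqrt{S\kappa},\,1/(S\kappa))\}$;*

*(iii) $\mathcal R^*\gtrsim\min\{\sigma_0^2,\sqrt{\beta V\sigma_0^2/(S\kappa T)}\}$.*

*The hard losses are strongly convex.*

**Corollary 2 (Minimax rate).** *Suppose the hypotheses of Theorem 2(i) hold and $\Delta\le V$. Take $\delta_u^t=1/v$, so that $\chi=0$, $\lambda\asymp1/S$, $\nu^2\asymp(\varpi^2+\sigma^2/\kappa)/S$ and $\nu_0^2=\sigma_0^2/(S\kappa)$. Let $B=\sqrt{\beta V\nu_0^2/T}+\Psi_N(\nu,\lambda)$. Then*
$$\mathcal R^*\lesssim B+\Xi,\qquad B\lesssim\big(\kappa\ln(100NUPT)\big)^{1/3}\Big(\mathcal R^*+\frac{\beta V}{ST}\Big).$$
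*The factor $\kappa$ can be dropped when $\sigma_0=2\sigma$, that is, under Assumptions 1–4 alone. The logarithm can be dropped when $N$ is bounded. Both can be dropped when $N'\ge\kappa N_*$.*

**Remark 2 (The budget $V$ cannot be replaced by $\sum_t\Phi^t$).** Let $N=1$, and give all clients the loss $\frac\beta2(w+\theta^t/\beta)^2$. Let each mini-batch add to the gradient the noise $z$ from case (ii) of Appendix C, so that $\sigma_0=0$. Let $\theta^0=w^0=0$, and let $\theta^t$ take an independent step $\pm\epsilon$ every $n=\lceil10^{-4}\sigma^2/(S\kappa\epsilon^2)\rceil$ rounds.

Each step is independent of the model deployed when it occurs. Averaged over the steps, every algorithm therefore has $\sum_t\Phi^t\le T\epsilon^2/(2\beta n)$. Step 4 of Appendix C gives $\mathcal R_T\gtrsim\epsilon^2$ on average when $T\ge2n$. In terms of $\sum_t\Phi^t$, the square-root rate is thus unavoidable even in dimension one.

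**Remark 3 (The floor).** A standard example shows that the term $\chi^2\varpi^2$ is needed. Let a fraction $\chi$ of the clients never participate. Give them the loss $\frac\beta2\|w\|^2\pm\varpi w_1$, and give the others $\frac\beta2\|w\|^2$. The two signs are indistinguishable, and the global gradients differ by $2\chi\varpi$ everywhere. Hence $\mathcal R_T\ge\chi^2\varpi^2$ for one of the signs.

## V. Conclusions

We determined the cost of a drift budget in FL with stateless, intermittently available clients and quantized uploads, up to the factors in Corollary 2. The exponent is $2/3$ below a critical model dimension and $1/2$ above it. The results are theoretical, and the constants were not optimized. We do not claim that the terms in $\Delta$ are optimal when $\Delta\gg V$. Closing the remaining gaps and attaining (5) without knowing $V$ are open problems.

# Supplementary Materials

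## Appendix A. Proof of Theorem 1

### 1. Key Equations

Since $\sum_\ell p_\ell<8$ and $L\le m$, we have $m\le F\le90m$. Let $K=\lfloor T/F\rfloor$. If $K=0$, then
$$\|\nabla f^t(w^0)\|^2\le2\beta(\Delta+2V)\lesssim\beta Dm/T,$$
which is $\lesssim\Xi$ by (7) below. So assume $K\ge1$.

Let $t_j$ be the last round of frame $j$, and put $\nabla_j=\nabla f^{t_j}(x_j)$. Let $H_{j,\ell}$ be the value of task $(\ell,i_{j,\ell})$ in round $t_j$. For $k\le j$, let $V_{j,k}$ be the part of the sum in (2) with $t$ in frames $j-k+1,\dots,j$. Then $\sum_jV_{j,k}\le kV$. Define
$$\mathcal N=\sum_{j\le K}\mathbb E\|\nabla_j\|^2,\qquad\mathcal G=\sum_{j\le K}\mathbb E\|\hat g_j\|^2,\qquad\mathcal E=\sum_{j\le K}\mathbb E\|\hat g_j-\nabla_j\|^2 .$$
These are finite by induction from Lemma 2, since each $\hat H_{j,\ell}$ is a convex combination of stored aggregates.

Put $\varrho=\beta r_L/\epsilon$, which is a power of two. Minimality of $r_1$ and $L$, together with $\nu_0\le2\nu$, gives
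$$2^L\le\varrho\le\max\Big\{2,\frac{4\nu}{\sqrt\lambda\,\epsilon}\Big\},\qquad mM_0=m\bar n_0\le4\Big(\lambda+\frac{\nu_0^2}{\epsilon^2}\Big).\tag{7}$$
In particular, $L\lesssim\Lambda$. For $1\le\ell\le L$ we have $r_\ell=p_\ell^4r_L$, and hence
$$mA_\ell^2=4\lambda\varrho^2\epsilon^2p_\ell^7,\qquad m\bar n_\ell=4\lambda\varrho^2p_\ell^5,\qquad mM_\ell=4\lambda\varrho\,p_\ell^2 .\tag{8}$$
Also $A_0\le A_L$, and $n_\ell\le\varrho^2$ for all $\ell$.

The curve $\gamma$ is 1-Lipschitz. Every task served in frame $j$ therefore has $\|a-x_j\|\le2r_\ell$ and $\|a-a'\|\le2r_{\ell+1}$. Smoothness gives
$$\|G_\ell^t(a)-\nabla f^t(x_j)\|\le3\beta r_\ell .\tag{9}$$
Since $r_{\ell+1}/r_\ell$ is an integer, $a_{\ell+1}(i_{j,\ell}r_\ell)=a_{\ell+1}(s_j)$. The sum $\sum_\ell H_{j,\ell}$ thus telescopes to $G_0^{t_j}(a_0(s_j))$, and
$$\Big\|\sum\nolimits_\ell H_{j,\ell}-\nabla_j\Big\|\le3\epsilon .\tag{10}$$

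### 2. Key Lemmas

**Lemma 1.** *If $\|f^t-f^{t'}\|_\infty\le\varepsilon$, then for every $a$,*
$$\|\nabla f^t(a)-\nabla f^{t'}(a)\|^2\le8\beta\varepsilon,\qquad\|G_\ell^t(a)-G_\ell^{t'}(a)\|\le\min\{\sqrt{8\beta\varepsilon},\ \sqrt N\varepsilon/r_\ell\}.$$

*Proof.* The function $\phi=f^t-f^{t'}$ is $2\beta$-smooth. A gradient step of size $1/(2\beta)$ lowers it by at least $\|\nabla\phi(a)\|^2/(4\beta)$, and by at most $2\varepsilon$. This proves the first bound. Averaging it gives the first entry of the minimum.

For a unit vector $e$, Gaussian integration by parts gives
$$\langle e,\mathbb E\nabla\phi(a+rz)\rangle=(N/r)\,\mathbb E[\langle e,z\rangle\phi(a+rz)]\le\sqrt N\varepsilon/r.\qquad∎$$

For $t$ in frame $j$, Lemma 1 gives $\|\nabla f^t(x_j)\|^2\le2\|\nabla_j\|^2+16\beta V_{j,1}$. In the leftover rounds it gives the bound $2\|\nabla_K\|^2+16\beta V$. Therefore
$$T\mathcal R_T\le4F(\mathcal N+8\beta V).\tag{11}$$

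Let $\mathbb E_t$ denote expectation given everything before round $t$.

**Lemma 2.** *Suppose round $t$ serves a level-$\ell$ task with value $H^t$. If $\ell<L$, then*
$$\|\mathbb E_ty^t-H^t\|\le3\chi\beta r_{\ell+1},\qquad\mathbb E_t\|y^t-\mathbb E_ty^t\|^2\le6\lambda\beta^2r_{\ell+1}^2 .$$
*If $\ell=L$, then*
$$\|\mathbb E_ty^t-H^t\|\le\chi(\varpi+\|H^t\|),\qquad\mathbb E_t\|y^t-\mathbb E_ty^t\|^2\le8\lambda\beta^2r_{L+1}^2+3\lambda\|\nabla f^t(w^t)\|^2 .$$

*Proof.* Let $\bar d_u$ and $\Sigma_u$ be the conditional mean and variance of one summand of (3). Since $H^t=\sum_u\alpha_u^t\bar d_u$, the bias is at most $\chi\max_u\|\bar d_u\|$.

By Assumption 4, the variance of $1_u^tQ(d_u^t)$ is at most
$$v_u^t(1+q-v_u^t)\|\bar d_u\|^2+v_u^t(1+q)\Sigma_u/\kappa_u^t .$$
By independence, the variance of $y^t$ is at most $\omega\max_u\|\bar d_u\|^2+\omega'\max_u\Sigma_u$.

For $\ell<L$, the two query points have mean squared distance at most $5r_{\ell+1}^2$. Hence $\|\bar d_u\|^2\le5\beta^2r_{\ell+1}^2$ and $\Sigma_u\le5\beta^2r_{\ell+1}^2+\sigma_0^2$. Now use $\nu_0^2\le\lambda\beta^2r_1^2$.

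For $\ell=L$, we have $\Sigma_u\le\sigma^2+\beta^2r_L^2$. Assumption 3 and (9) give
$$\|\bar d_u\|\le\varpi+\|H^t\|\le\varpi+\|\nabla f^t(w^t)\|+3\beta r_L .$$
The variance is therefore at most $3\nu^2+27\lambda\beta^2r_L^2+3\lambda\|\nabla f^t(w^t)\|^2$. Now use $\nu^2\le\lambda\beta^2r_L^2$. ∎

**Lemma 3.** *Consider step 2 of Algorithm 1. Let $k^*\le n$ be a power of two, $H\in\mathbb R^N$ and $W\ge0$. Suppose that, for every window $k\le k^*$, three of the five averages lie within $h_k/4+W$ of $H$. Then $\|\hat H_{j,\ell}-H\|\le2h_{k^*}+12W$.*

*Proof.* Suppose three of five points lie within $x$ of $H$. Then the median has three of the points within distance $2x$, and one of those lies within $x$ of $H$. Hence $e_k:=\|\mu_k-H\|\le3h_k/4+3W$. It follows that $e_k\le h_k$ or $e_k\le12W$.

After window $k^*$ is processed, the error is at most $h_{k^*}+e_{k^*}\le2h_{k^*}+12W$. Consider any later projection. If $e_k\le h_k$, the ball contains $H$, so the error does not increase. Otherwise the new point lies on the segment from the old point to $\mu_k$. Its error is then at most the larger of the old error and $12W$. ∎

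**Lemma 4.** *The error $\mathcal E_\ell=\sum_{j\le K}\mathbb E\|\hat H_{j,\ell}-H_{j,\ell}\|^2$ satisfies*
$$\begin{aligned}\mathcal E_\ell\lesssim{}&K(p_\ell^2\epsilon^2+\chi^2\beta^2r_{\ell+1}^2)+A_\ell^2\Lambda+(\eta\beta M_\ell)^2\mathcal G+\beta V\big(1+\min\{\sqrt NM_\ell,\bar n_\ell\}\big)\\&+1\{\ell=L\}\big[K\chi^2\varpi^2+(\chi^2+\lambda/m)\mathcal N\big].\end{aligned}$$

*Proof.* Throughout, $k$ runs over powers of two. The quantities $n$ and $h_k$ depend on $j$ as in Algorithm 1 and are deterministic.

*Step 1: splitting the noise.* Let $\xi_t=y^t-\mathbb E_ty^t$, and put
$$\xi_t''=\xi_t\,1\{\ell=L,\ \|\nabla f^t(w^t)\|>\beta r_{L+1}\},\qquad\xi_t'=\xi_t-\xi_t'' .$$
Both are martingale differences. Lemma 2 gives
$$\mathbb E_t\|\xi_t'\|^2\le11\lambda\beta^2r_{\ell+1}^2,\qquad\mathbb E_t\|\xi_t''\|^2\le11\lambda\|\nabla f^t(w^t)\|^2 .$$
Average each of these within each stream over frames $j-k+1,\dots,j$. For each parity, take the third-largest of the five norms of the $\xi'$-averages. Let $X_{j,k}$ be the larger of the two results. Let $Y_{j,k}$ be the largest norm of the ten $\xi''$-averages.

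*Step 2: a pathwise bound.* Put
$$b_{j,k}=2\min\{\sqrt{8\beta V_{j,k}},\ \sqrt NV_{j,k}/r_\ell\}.$$
Call a window $2\le k\le n$ *bad* if $s_j-s_{j-k+1}>r_\ell$ or $b_{j,k}>h_k/12$. The window $k=1$ is never bad.

If $k$ is not bad, every frame $j'$ in the window has $i_{j',\ell}\in\{i_{j,\ell}-1,i_{j,\ell}\}$. The five streams in use therefore served task $i_{j,\ell}$ throughout the window. By Lemma 1, its value stayed within $b_{j,k}$ of $H_{j,\ell}$. By Lemma 2 and (9), every conditional mean in these streams is within $h_k/6+\Theta_j$ of $H_{j,\ell}$, where
$$\Theta_j=2b_{j,1}+3\chi\beta r_{\ell+1}+1\{\ell=L\}\chi(\varpi+\|\nabla_j\|).$$

Let $k^*\le n$ be the largest window such that no $k\le k^*$ is bad. Lemma 3 applies with
$$W_j=\Theta_j+\max_{k\le n}\big(Y_{j,k}+X_{j,k}1\{X_{j,k}>h_k/12\}\big).$$
Either $k^*=n$, or $2k^*$ is bad and $h_{k^*}\le2h_{2k^*}$. Therefore
$$\|\hat H_{j,\ell}-H_{j,\ell}\|^2\lesssim A_\ell^2/n+\sum_{k\text{ bad}}h_k^2+W_j^2 .\tag{12}$$
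Each dyadic range of frames $j<n_\ell$ contributes at most $A_\ell^2$ to the sum of the first term. Hence
$$\sum\nolimits_jA_\ell^2/n\le Kp_\ell^2\epsilon^2+A_\ell^2\log_2n_\ell\lesssim Kp_\ell^2\epsilon^2+A_\ell^2\Lambda .\tag{13}$$

*Step 3: bad windows.* There are none if $n_\ell=1$. Otherwise $n_\ell\le2\bar n_\ell$. Put $\bar h_k=A_\ell n_\ell^{3/8}k^{-7/8}\ge h_k$. Then
$$\sum_{k\le n_\ell}k\bar h_k\lesssim A_\ell\sqrt{n_\ell}\lesssim\beta r_\ell M_\ell .\tag{14}$$

By Cauchy–Schwarz, $\sum_j\mathbb E(s_j-s_{j-k+1})^2\le k^2\eta^2\mathcal G$. By Markov's inequality and (14), the windows that are bad for the first reason contribute at most
$$\sum\nolimits_k\bar h_k^2k^2\eta^2\mathcal G/r_\ell^2\lesssim(\eta\beta M_\ell)^2\mathcal G .$$

A window that is bad for the second reason has
$$h_k^2\le\min\{12\bar h_kb_{j,k},\,144b_{j,k}^2\}\lesssim V_{j,k}\min\{\bar h_k\sqrt N/r_\ell,\ \beta\}.$$
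Sum over $j$ using $\sum_jV_{j,k}\le kV$, and then over $k$ using (14) and $\sum_kk\le2n_\ell$. The total is $\lesssim\beta V\min\{\sqrt NM_\ell,\bar n_\ell\}$.

*Step 4: the terms in $W_j$.* Fix a window and three streams. For each stream, consider the squared norm of its partial sum of $\xi'$, plus $11\lambda\beta^2r_{\ell+1}^2$ times the number of its remaining rounds in the window. Each round changes at most one of these three nonnegative quantities, and it does not increase that quantity in conditional mean. Their product is therefore a supermartingale.

It follows that the product of the three squared norms of averages has expectation at most $(11A_\ell^2/k)^3$. There are ten triples per parity, so $\mathbb EX_{j,k}^6\le20(11A_\ell^2/k)^3$. Consequently,
$$\sum_{k\le n}\mathbb E\big[X_{j,k}^21\{X_{j,k}>h_k/12\}\big]\lesssim\sum_{k\le n}\frac{A_\ell^6}{k^3h_k^4}=\frac{A_\ell^2}n\sum_{k\le n}\sqrt{\frac kn}\lesssim\frac{A_\ell^2}n,$$
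and (13) covers the sum over $j$.

The variables $Y_{j,k}$ vanish unless $\ell=L$, where $m_L=m$. Each round lies in at most $k$ windows of length $k$. Orthogonality of martingale differences and (11) give
$$\sum_{j,k}\mathbb EY_{j,k}^2\le\sum_k\frac{11\lambda\,k\,T\mathcal R_T}{(km)^2}\lesssim\frac\lambda m(\mathcal N+\beta V).$$
Finally,
$$\sum\nolimits_j\mathbb E\Theta_j^2\lesssim\beta V+K\chi^2\beta^2r_{\ell+1}^2+1\{\ell=L\}\chi^2(K\varpi^2+\mathcal N).$$
Substituting these bounds in (12) proves the lemma. ∎

### 3. Proof of the Theorem

By (10) and Minkowski's inequality, $\sqrt{\mathcal E}\le3\epsilon\sqrt K+\sum_\ell\sqrt{\mathcal E_\ell}$. By (8), the resulting sums over $\ell\ge1$ are geometric, except for the sum of the constant term $\sqrt{\beta V}$. Hence
$$\begin{aligned}\mathcal E\lesssim{}&K\big[\epsilon^2+\chi^2(\varpi^2+\varrho^2\epsilon^2)\big]+A_L^2\Lambda+\beta V\big(L^2+M_0+\min\{\sqrt NM_L,\bar n_L\}\big)\\&+\eta^2\beta^2(M_0+M_L)^2\mathcal G+(\chi^2+\lambda/m)\mathcal N .\end{aligned}\tag{15}$$

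Since $\eta\beta\le1/2$, smoothness gives
$$f^{t_j}(x_{j+1})\le f^{t_j}(x_j)-\frac\eta2\|\nabla_j\|^2-\frac\eta4\|\hat g_j\|^2+\frac\eta2\|\hat g_j-\nabla_j\|^2 .$$
By (2), $\sum_j[f^{t_j}(x_j)-f^{t_j}(x_{j+1})]\le\Delta+2V$. Therefore
$$\mathcal N+\mathcal G/2\le4D/\eta+\mathcal E .$$

The coefficients of $\mathcal G$ and $\mathcal N$ in (15) are $O(c_0)$, with an implied constant that does not depend on $c_0$. For small $c_0$, the left side absorbs both terms. Now use (11), $FK\le T$, $F\le90m$ and $M_L\le\min\{\sqrt NM_L,\bar n_L\}$. We obtain
$$\mathcal R_T\lesssim\epsilon^2+\chi^2(\varpi^2+\varrho^2\epsilon^2)+\frac mT\Big[A_L^2\Lambda+\beta D(L^2+M_0)+\beta\Delta M_L+\beta V\min\{\sqrt NM_L,\bar n_L\}\Big].$$

If $\varrho=2$, then $\Lambda\le2$. Otherwise $\varrho\le4\nu/(\sqrt\lambda\,\epsilon)$. In both cases (8) gives $mA_L^2\Lambda\lesssim\lambda\epsilon^2+\nu^2\Lambda$, and $\lambda\le m\le T$. Substituting (7) and (8) in the other terms yields (4).

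For the stated choice of $\epsilon$, each of the three bracketed terms in (4), multiplied by $\beta/T$, is at most $\epsilon^2$. This gives (5). ∎

## Appendix B. Proof of Corollary 1

Suppose first that $\chi\le c_0$ and $\omega'\sigma^2\le\omega\varpi^2$. Then $\nu^2\le2\omega\varpi^2$, and (5) with $\sigma_0=2\sigma$ gives (6).

Otherwise, let $d_u^t$ be the average of the client's mini-batch gradients at $w^t$, and set $w^{t+1}=w^t-\eta y^t$. Write $\nabla=\nabla f^t(w^t)$. As in Lemma 2, $\|\mathbb E_ty^t-\nabla\|\le\chi(\varpi+\|\nabla\|)$, and the variance of $y^t$ is at most $\omega(\varpi+\|\nabla\|)^2+\omega'\sigma^2$. Hence
$$\langle\nabla,\mathbb E_ty^t\rangle\ge\tfrac14\|\nabla\|^2-\chi^2\varpi^2,\qquad\mathbb E_t\|y^t\|^2\le(5+2\lambda)\|\nabla\|^2+2\chi^2\varpi^2+2\nu^2 .$$
Take $\eta=\min\{[4\beta(5+2\lambda)]^{-1},\sqrt{D/(\beta\nu^2T)}\}$ and sum the smoothness inequality over $t$. This gives
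$$\mathcal R_T\lesssim\sqrt{\beta D\nu^2/T}+\beta D(1+\lambda)/T+\chi^2\varpi^2 .$$
It remains to bound $\sqrt{\beta D\omega\varpi^2/T}$. If $\omega\varpi^2<\omega'\sigma^2$, it is at most the first term of (6). If $\chi>c_0$, it is at most $\varpi^2+\beta D\lambda/T\lesssim\chi^2\varpi^2+\Xi$. ∎

## Appendix C. Proof of Theorem 2

The construction stores future changes of the gradient in regions that queries are unlikely to reach. Releasing one such change costs little in the supremum norm.

We treat the three cases together and take $w^0=0$. Let $\epsilon^2$ be a small absolute constant times the claimed bound, which we may assume is positive. Define $s$, $S_*$ and $\varsigma$ as follows.

| Case | $s$ | $S_*$ | $\varsigma$ |
|---|---|---|---|
| (i) | $\varpi$ | $S$ | $s$ |
| (ii) | $\sigma$ | $S\kappa$ | $s$ |
| (iii) | $\sigma_0$ | $S\kappa$ | $\epsilon$ |

In every case $\epsilon\le\varsigma\le s$. Put
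$$R=\frac{400\varsigma}\beta,\qquad M=\Big\lfloor\min\Big\{N',\frac{\varsigma^2}{\epsilon^2}\Big\}\Big\rfloor,\qquad\tau=\frac R{\sqrt M},\qquad n=\Big\lceil\frac{10^{-4}s^2}{S_*\epsilon^2}\Big\rceil .$$
Let $Q(d)=(1+q)d$ with probability $1/(1+q)$, and $Q(d)=0$ otherwise. Call a client *delivered* in a round if it participates and its message is not erased. This happens independently with probability $S/U$.

**Step 1: the losses.** Let $\psi(w)=w/\sqrt{1+\|w\|^2/R^2}$. Its Jacobian is
$$J(w)=\frac{I-\psi(w)\psi(w)^\top/R^2}{\sqrt{1+\|w\|^2/R^2}} .$$
From these formulas, $\|\psi\|\le R$, $\|J\|\le1$, and $J$ is $(3/R)$-Lipschitz. Also $J(w)$ is invertible, with smallest eigenvalue at least $2^{-3/2}$ when $\|w\|\le R$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\min\{1,(|x|/\tau-1)_+\}$. Then $\phi$ and $\phi'$ vanish on $[-\tau,\tau]$, and $|x-\phi(x)|\le3\tau/2$.

In round 0, all losses equal $\frac\beta4\|w\|^2$ and there is no noise. Divide the later rounds into epochs of $M$ periods, each period having $n$ rounds. For each epoch, draw fresh independent vectors $e_1,\dots,e_M$ uniformly from $\{\pm N^{-1/2}\}^N$. In period $i$, set
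$$f^t(w)=\frac\beta4\|w\|^2+\Gamma_i(\psi(w)),\qquad\Gamma_i(x)=\langle\theta_i,x\rangle+\epsilon\sum_{k>i}\phi(\langle e_k,x\rangle),\qquad\theta_i=\epsilon\sum_{k\le i}e_k .$$

Let $\xi\in[-1,1]^N$ have independent coordinates with density $\cos^2(\pi x/2)$. The noise is built from independent copies of $\xi$.

- In case (i), each client has a fresh copy $\xi_u$ in each round. Put $z_u=\frac s{2\sqrt N}(\xi_u-\bar\xi)$, where $\bar\xi$ is the average over all clients. Set $f_u^t=f^t+\langle z_u,\psi\rangle$, and let the oracle be exact.
- In cases (ii) and (iii), set $f_u^t=f^t$. Each mini-batch has the loss $f^t+\langle z,\psi\rangle$, with a fresh $z=\frac s{2\sqrt N}\xi$.

**Step 2: admissibility.** Call a realization *regular* if the matrix $E=[e_1\cdots e_M]$ has operator norm at most 8 in every epoch. For such a realization, $\|\nabla\Gamma_i\|\le8\epsilon\sqrt M\le8\varsigma$. Moreover, $\nabla\Gamma_i$ has Lipschitz constant at most $64\epsilon/\tau\le64\varsigma/R$.

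For $\|z\|\le\varsigma$, the map $w\mapsto J(w)(\nabla\Gamma_i(\psi(w))+z)$ therefore has Lipschitz constant at most $(27+64)\varsigma/R\le\beta/4$. So all local losses are $\beta$-smooth and $\beta/4$-strongly convex. The same holds for the mini-batch losses in case (ii).

In case (i), $\sum_uz_u=0$ and $\|z_u\|\le\varpi$. In the other cases, $\mathbb Ez=0$ and $\|z\|\le s/2\le\sigma$. In case (iii), also $\|(J(w)-J(w'))z\|\le\sigma_0$. Hence Assumptions 1–5 hold.

A change of period within an epoch costs at most $3\epsilon\tau/2$ in the supremum norm. Since $|\Gamma_i\circ\psi|\le8\epsilon R\sqrt M$, starting an epoch costs at most $16\epsilon R\sqrt M$. The total drift is therefore at most
$$18\epsilon R\sqrt M\Big(1+\frac T{Mn}\Big)\lesssim\frac{s^2}\beta+\frac{TS_*}{\beta s^2}\max\Big\{\epsilon^4,\frac{\epsilon^3\varsigma}{\sqrt{N'}}\Big\}.$$
This is at most $V$ when $C$ is large and the constant in $\epsilon^2$ is small. The initial gap is zero. Thus every regular realization is admissible.

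**Step 3: future directions stay hidden.** Define the *ideal run* by deleting the terms $\phi(\langle e_k,\cdot\rangle)$ from all losses, keeping all randomness unchanged. Let $\Omega$ be the event that both of the following hold:

- The realization is regular.
- Every point $w$ queried or deployed in a period $i$ of the ideal run satisfies $|\langle e_k,\psi(w)\rangle|\le\tau$ for all $k>i$.

On $\Omega$, induction over the queries shows that the real and ideal runs coincide, and that
$$\nabla f^t(w^t)=\tfrac\beta2w^t+J(w^t)\theta_i .\tag{16}$$

If $M=1$, then $\Omega$ always holds. Otherwise $N/(2M)\ge\ln(100NUPT)$. In the ideal run, the points of period $i$ are independent of $e_k$ for $k>i$. By Hoeffding's inequality, each pair of a point and a direction violates the second condition with probability at most $2e^{-N/(2M)}$. There are at most $2NUPT$ pairs, so the total probability is at most $0.04$.

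For regularity, take $1/4$-nets of the two unit spheres, of sizes at most $9^N$ and $9^M$. Then $\|E\|\le2\max x^\top Ex'$ over the nets. Hoeffding's inequality gives $\Pr(\|E\|>8)\le9^{2N}e^{-8N}\le e^{-3N}$. A union bound over at most $T$ epochs adds less than $0.01$. Hence $\Pr(\Omega^c)\le1/16$.

**Step 4: the current direction cannot be learned.** Consider the ideal run. Fix a round $t\ge1$ in period $i$ and a coordinate $k$. We show that any guess of the sign of $(e_i)_k$, based on $w^t$ and the earlier directions, is wrong with probability at least $1/4$.

Condition on all underlying randomness except that sign and the $k$-th coordinates of the copies of $\xi$ drawn in this period. Every oracle answer in the period is a function of the query point and of $\theta_i+z$. Since clients are stateless, $w^t$ is now a function of the $k$-th coordinates of $\theta_i+z$ for the delivered clients in at most $n-1$ rounds. After a known shift and scaling, these observations are
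$$\vartheta+(\xi_u-\bar\xi)_k\ \text{ in case (i)},\qquad\vartheta+(\xi)_k\ \text{ otherwise},\qquad\text{where }\vartheta=\pm2\epsilon/s .$$

In case (i), Hoeffding's inequality shows that every delivered set $A$ has $|A|\le3U/4$, except with probability $Te^{-U/8}\le1/8$. Adding $\vartheta U/(U-|A|)$ to $(\xi_u)_k$ for all $u\in A$ raises $(\xi_u-\bar\xi)_k$ by exactly $\vartheta$ for those clients.

Outside this exceptional event, the observations in every case are therefore a fixed function of independent variables with shifted $\cos^2$ densities. Between the two hypotheses, $Z$ of these variables move, each by at most $16\epsilon/s$. Here $Z$ is the number of observations, so
$$\mathbb EZ\le(n-1)S_*\le10^{-4}s^2/\epsilon^2 .$$

The square root of the density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. A shift by $h$ therefore has Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2\le\pi|h|/2$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. The expected conditional total variation distance is thus at most
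$$\frac18+\frac{8\pi\epsilon}s\sqrt{\mathbb EZ}\le\frac18+0.08\pi<\frac12 .$$
The error probability of any guess is at least half of one minus this quantity, which proves the claim.

**Step 5: conclusion.** In the ideal run, put
$$\hat e=-\epsilon^{-1}\big(\tfrac\beta2J(w^t)^{-1}w^t+\theta_{i-1}\big).$$
Let $\mathsf h\in[0,1]$ be the fraction of coordinates in which $\hat e$ and $e_i$ differ in sign. Step 4 gives $\mathbb E\mathsf h\ge1/4$, and $\|e_i-\hat e\|^2\ge\mathsf h$.

Work on $\Omega$. By (16), $\nabla f^t(w^t)=\epsilon J(w^t)(e_i-\hat e)$. If $\|w^t\|\le R$, its squared norm is at least $\epsilon^2\mathsf h/8$. If $\|w^t\|>R$, then (16) shows that its norm is at least $\beta R/2-8\varsigma\ge\epsilon$. Hence, for every $t\ge1$,
$$\mathbb E\big[1_\Omega\|\nabla f^t(w^t)\|^2\big]\ge\frac{\epsilon^2}8\Big(\frac14-\frac1{16}\Big).$$
Average over $t$. Since $\Omega$ contains only regular realizations, some admissible instance has $\mathcal R_T\gtrsim\epsilon^2$. ∎

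## Appendix D. Proof of Corollary 2

The weighted AM–GM inequality and $N\ge1$ give
$$(\beta V\sqrt\lambda\,\nu/T)^{2/3}\le\Psi_N(\nu,\lambda)+\beta V\lambda/T .$$
Since $\Delta\le V$, the upper bound follows from (5).

In each case of Theorem 2, the second entry of the minimum is at most $\sqrt{\beta Vs^2/(S_*T)}$. If it exceeds $s^2$, it is therefore at most $\beta V/(S_*T)$. So each second entry is $\lesssim\mathcal R^*+\beta V/(ST)$. Moreover,
$$\Psi_N(\nu,\lambda)\lesssim\Psi_N(\varpi/\sqrt S,\,1/S)+\Psi_N(\sigma/\sqrt{S\kappa},\,1/S).$$

Replacing $N$ by $N'$ costs at most a factor $(N/N')^{1/3}$. Replacing the last argument $1/S$ in the second summand by $1/(S\kappa)$ costs at most a factor $\kappa^{1/3}$. This proves the second inequality of the corollary.

If $\sigma_0=2\sigma$, the second summand is covered directly by case (iii), so the factor $\kappa$ is not needed. If $N$ is bounded, so is $N/N'$. If $N'\ge\kappa N_*$, each $\Psi_{N'}$ in Theorem 2 equals its square-root entry up to a constant, and neither factor is needed. ∎
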